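# How Much Can Memory Accelerate Schrödinger Bridge Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional diffusion bridge models give the reference noise a memory, store it in an augmented Markov state, and run Iterative Markovian Fitting (IMF). We bound how much any such augmentation can accelerate exact IMF towards a fixed Schrödinger coupling in dimension $d\ge2$. The augmented process may be any Markov chain on standard Borel spaces, any well-posed diffusion, or a mixture of these, and it may depend on the data distributions. For strongly log-concave and log-smooth marginals with noise variance $\varepsilon$, every choice needs $\Omega(1/\varepsilon)$ iterations to reduce the relative entropy by a factor of four from the worst starting coupling. For standard Gaussian marginals we find the sharp constant in the local convergence rate. Gaussian memory, fractional noise included, never improves on the spectral gap of Brownian IMF. Non-Gaussian memory does, and the best possible improvement tends to exactly $1+2/d$ as $\varepsilon\to0$. This factor is approached by a reference process that, with high probability, walks along the edges of a random cube. As $d\to\infty$, the best improvement tends to $1$ uniformly in $\varepsilon$.

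## 1 Introduction

IMF [2, 3] computes a Schrödinger bridge by alternating two projections, one onto mixtures of reference bridges and one onto Markov processes. Each iteration requires fitting a generative model, so the number of iterations matters. The target coupling depends on the reference process only through its two endpoints. Everything in between is a design choice.

Nobis et al. [1] use this freedom in their Fractional Diffusion Bridge Models (FDBM). They replace Brownian motion (BM) by a Markov approximation of fractional Brownian motion (MA-fBM) and formulate IMF on the augmented state. They leave convergence open and ask for a principled finetuning procedure. This raises the question of what the best procedure of this kind could achieve, if one could choose any noise and any augmentation.

Known convergence rates concern one fixed reference process [7, 8, 9]. Known reductions of fractional diffusion models to Brownian ones rely on linear Gaussian structure [6, 14]. To our knowledge, neither a bound valid for all augmentations nor an augmentation that provably beats BM was available. We work in dimension $d\ge2$ with exact projections, and we contribute the following.

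- We prove an inequality between antisymmetric and symmetric perturbations of a coupling that holds for every Markovian lift (Proposition 3).
- For strongly log-concave and log-smooth marginals, we deduce a worst-case lower bound of $\Omega(1/\varepsilon)$ iterations. It holds even if the lift changes between iterations according to a fixed schedule (Theorem 4).
- For standard Gaussian marginals, we show that BM has the largest spectral gap among Gaussian lifts at every noise level. It is asymptotically optimal among all lifts as $d\to\infty$ (Theorem 6).
- For the same marginals, we construct non-Gaussian lifts that beat BM at small noise, and we identify $1+2/d$ as the optimal factor as $\varepsilon\to0$ (Theorem 6).

## 2 Background

**Schrödinger coupling.** Throughout, $d\ge 2$ and $\Pi_i=e^{-V_i}dx$ for $i=0,1$, where $V_i\in C^2(\mathbb R^d)$ and
$$0\prec\alpha I\preceq\nabla^2V_i\preceq\beta I,\qquad \kappa:=\beta/\alpha. \tag{1}$$
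Every reference process with $X_1\mid X_0\sim\mathcal N(X_0,\varepsilon I)$ has the same Schrödinger coupling of $\Pi_0$ and $\Pi_1$,
$$\pi(dx_0,dx_1)=w_0(x_0)\,w_1(x_1)\,\mathcal N(x_1;x_0,\varepsilon I)\,dx_0\,dx_1,$$
with positive continuous potentials $w_0,w_1$. Its Schrödinger bridge is the reference, started from Lebesgue measure and reweighted by $w=w_0(X_0)w_1(X_1)$. This reweighting preserves the Markov property of an augmented state. We always compare references at the same terminal variance $\varepsilon$, so that they solve the same problem.

**Fractional diffusion bridge models.** The FDBM state is $Z=(X,Y^1,\dots,Y^K)$, where $dY^k_t=-\gamma_kY^k_t\,dt+dB_t$, $Y^k_0=0$ and $X_t=X_0+\sum_k\omega_kY^k_t$. We absorb the noise scale into the weights $\omega_k$. Two versions of IMF appear in [1].

The augmented Markovian projection conditions on the whole of $Z_t$. However, $X_0=X_t-\sum_k\omega_kY^k_t$ is a function of $Z_t$. Given $X_0$, a mixture of reference bridges with an endpoint density is an $h$-transform, hence Markov. The mixture itself is therefore Markov and is a fixed point of IMF. In particular, the uniqueness conjectured in [1, Section 4] fails among measures with data marginals $\Pi_0,\Pi_1$.

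The network of [1] receives only the predicted endpoint
$$\mu_{1|t}(Z_t)=X_0+\int_0^t\sum_k\omega_ke^{-\gamma_k(1-s)}\,dB_s .$$
This is a time-changed BM, so exact regression on it gives Brownian IMF for every Hurst index. Knochenhauer [6] proves the corresponding reduction for denoising models and notes that FDBM has the same structure.

Any acceleration must therefore come from a different state or a different noise. Appendix C discusses related work further.

## 3 Markovian lifts of a Schrödinger coupling

### 3.1 Lifts

**Definition 1 (Lift).** A *lift* of $\pi$ is a Markov process $Z$ under a probability measure $\mathbb S$, with $X_0$ a function of its first state, $X_1$ a function of its last state, and $(X_0,X_1)\sim\pi$. We allow three kinds. In each case we specify the Markovian projection $m\mathbb S$ of the bridge mixture $h\mathbb S$, where $h=h(X_0,X_1)>0$ is a probability density of finite entropy.

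1. *Chains.* $Z_0,\dots,Z_N$ take values in standard Borel spaces. Then $m\mathbb S$ is the Markov chain whose consecutive pairs have the same laws as under $h\mathbb S$, as in [4].

2. *Diffusions.* $dZ_t=\nu(t,Z_t)dt+G(t,Z_t)dB_t$ in a Euclidean space, on a compact time interval. For each $t$, the path after $t$ is a function of $Z_t$ and the later increments of $B$. In the filtration $(\mathcal F_t)$ of $(Z_0,B)$, write $h_t=\mathbb E[h\mid\mathcal F_t]$ and $dh_t=h_tu_t\cdot dB_t$. Then
$$m=h_0\exp\Big(\int a_t\cdot dB_t-\tfrac12\int|a_t|^2dt\Big),\qquad a_t=\frac{\mathbb E[h_tu_t\mid Z_t]}{\mathbb E[h_t\mid Z_t]}.$$
We require this projection to be well posed: $m\mathbb S$ is a probability measure under which each $Z_t$ has the same law as under $h\mathbb S$.

3. *Mixtures.* One of finitely many such lifts is selected independently of $(X_0,X_1)$, and its label is kept in the state. Each component is projected separately.

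One IMF step maps the coupling $h\pi$ to $\mathbb E[m\mid X_0,X_1]\,\pi$.

The usual Schrödinger bridge is the *Brownian lift*. A chain or diffusion lift is *Gaussian* if $(X_0,X_1,Z)$ is jointly Gaussian. For Gaussian marginals this includes MA-fBM with any number of factors, with a different Hurst index in each coordinate, or with factors started in equilibrium. The damped iteration $\alpha$-IMF [5] is a mixture with the two-state chain $(X_0,X_1)$.

### 3.2 The spectral gap

The perturbations of $\pi$ that preserve its marginals form the space
$$\mathcal H=\{f\in L^2(\pi):\ \mathbb E[f\mid X_0]=\mathbb E[f\mid X_1]=0\}.$$

**Proposition 2 (Linearization).** Each lift has a self-adjoint operator $0\preceq T\preceq I$ on $L^2(\pi)$, fixing all functions of $X_0$ and all functions of $X_1$, with the following property. Let $0\neq f\in\mathcal H$ be bounded. Obtain $\pi_n$ from $\pi_0=(1+\delta f)\pi$ by $n$ IMF steps, using lifts with operators $T_1,\dots,T_n$. Then
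$$\lim_{\delta\to0}\frac{D_{\rm KL}(\pi_n|\pi)}{D_{\rm KL}(\pi_0|\pi)}=\frac{\|T_n\cdots T_1f\|^2}{\|f\|^2}.$$
Moreover, bounded functions are dense in $\mathcal H$.

See Appendix B.1 for the proof. Note that $T$ preserves $\mathcal H$. We define
$$\mathcal E(f)=\langle f,(I-T)f\rangle,\qquad \operatorname{gap}(Z)=\inf_{0\ne f\in\mathcal H}\frac{\mathcal E(f)}{\|f\|^2}.$$
For a fixed lift, the supremum over $f$ of the limit in Proposition 2 is $(1-\operatorname{gap}(Z))^{2n}$. Hence any guarantee $D_{\rm KL}(\pi_n|\pi)\le Cq^nD_{\rm KL}(\pi_0|\pi)$ for the nonlinear iteration must have $q\ge(1-\operatorname{gap}(Z))^2$.

## 4 The limits of acceleration by memory

**An inequality for all lifts.** Let $A$ range over an orthonormal basis of the antisymmetric $d\times d$ matrices. Let $S$ range over an orthonormal basis of the traceless symmetric ones.

**Proposition 3.** For every lift and every $\mathbb R^d$-valued $F=F(X_0)$ with finite moments,
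$$\sum_A\mathcal E(F^\top AX_1)\le\sum_S\mathcal E(F^\top SX_1).$$

See Appendix B.2 for the proof. Up to functions of a single endpoint, $F^\top SX_1$ equals $-\frac12(X_1-F)^\top S(X_1-F)$. If $F$ predicts $X_1$ to within $O(\sqrt\varepsilon)$, the right side is therefore $O(\varepsilon^2)$ for every lift. The rotational perturbations on the left have squared norm of order $\varepsilon$, so they must decay slowly.

**Theorem 4 (Lower bound).** Assume (1) and put $g=44\,\kappa^{7/2}\beta\varepsilon$. Every lift has $\operatorname{gap}(Z)\le g$. Moreover, for any sequence of lifts chosen independently of the starting coupling, and any $n\le1/(4g)$,
$$\sup_{\pi_0}\frac{D_{\rm KL}(\pi_n|\pi)}{D_{\rm KL}(\pi_0|\pi)}\ge\frac14 .$$
The supremum is over couplings $\pi_0\ne\pi$ of $\Pi_0,\Pi_1$ with $\frac12\le d\pi_0/d\pi\le2$.

See Appendix B.3 for the proof.

**A lift that beats Brownian motion.** The proof of Proposition 3 loses nothing when each new increment is orthogonal to the unobserved part of the past displacement. This suggests the following process.

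**Definition 5 (Cube lift).** Draw independently a chi variable $\chi$ with $d$ degrees of freedom, a Haar orthogonal matrix with columns $O_k$, and uniform signs $s_1,\dots,s_d$. Put
$$e_k=\sqrt{\varepsilon/d}\;\chi\,O_k,\qquad W_k=X_0+\sum_{j\le k}s_je_j,\qquad Z_k=(W_k,e_1,\dots,e_d),\qquad X_1=W_d .$$
The vector $X_1-X_0$ is rotation invariant with length $\sqrt\varepsilon\chi$, so its law is $\mathcal N(0,\varepsilon I)$. The *cube lift* is the Schrödinger bridge of this reference.

Its bridge from $x_0$ to $x_1$ follows the edges of a random cube with main diagonal $[x_0,x_1]$. The state remembers the size and orientation of the cube, but not the signs of earlier steps.

**Theorem 6 (Sharp constant).** Let $\Pi_0=\Pi_1=\mathcal N(0,I_d)$ with $d\ge2$, and write $\varepsilon=2\sinh\theta$. Let $g^\star$ be the supremum of the gap over all lifts.

(a) The Brownian lift has gap
$$g_{\rm BM}=1-\frac{2\theta}{e^{2\theta}-1}=\theta+O(\theta^2).$$
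No Gaussian lift, and no mixture of Gaussian lifts, has a larger gap.

(b) For every $\varepsilon>0$, we have $g^\star\le(1+2/d)\tanh\theta$.

(c) Fix $\eta\in(0,1)$. The mixture of the Brownian lift with weight $\eta$ and the cube lift with weight $1-\eta$ satisfies $\liminf_{\varepsilon\to0}\operatorname{gap}/g_{\rm BM}\ge(1-\eta)(1+2/d)$. Consequently,
$$\lim_{\varepsilon\to0}\frac{g^\star}{g_{\rm BM}}=1+\frac2d .$$

(d) As $d\to\infty$, we have $\sup_{\varepsilon>0}g^\star/g_{\rm BM}\to1$.

See Appendices B.4–B.6 for the proof. The constant $1+2/d$ is the ratio of the dimensions of the two matrix spaces in Proposition 3. Part (c) concerns the slowest direction in all of $\mathcal H$, including non-Gaussian perturbations.

**Limitations.** The sharp constant is proved for standard Gaussian marginals only, and the acceleration in (c) concerns the linearized rate. Procedures that regress on a state which is not Markov under the target bridge, or that add other kinds of steps, are outside Definition 1. We make no claim about neural approximation, image quality, or the paired setting of [1].

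## 5 Conclusion

Under (1), no Markovian lift removes the worst-case $1/\varepsilon$ cost of IMF. For standard Gaussian marginals, fractional or other Gaussian memory gives no gain in the local rate. At small noise, the best non-Gaussian memory asymptotically doubles the gap in the plane, and its advantage decays as $2/d$. The optimal constant for general marginals remains open.

## A Notational conventions

Expectations, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb S$. We write $Q=\mathbb E[\,\cdot\mid X_0,X_1]$. Matrices and tensors carry the Euclidean product $\cdot$ and norm $|\cdot|$. The antisymmetric and traceless symmetric parts of a matrix $R$ are $R_-$ and $R_\circ$.

For a chain, $\int D_{t-}\,dU_t$ means $\sum_kD_{k-1}(U_k-U_{k-1})$. For a diffusion, $t-$ means $t$. The matrix of quadratic covariations of $U$ is $[U]$.

For standard Gaussian marginals we set $\rho=e^{-\theta}$ and $\sigma^2=1-\rho^2=\rho\varepsilon$. Under $\pi$ we then have $X_1=\rho X_0+\sigma\xi$, where $X_0,\xi$ are independent standard Gaussians. Indeed, this coupling has the required product form, with
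$$w=(2\pi\rho)^{-d/2}\exp\Big(-\frac{|X_0|^2+|X_1|^2}{2(1+\rho)}\Big). \tag{2}$$

## B Mathematical framework

### B.1 Linearization: proof of Proposition 2

**The operator.** For a chain, let $E_k$ and $E_{k-1,k}$ denote conditional expectation given $Z_k$ and given $(Z_{k-1},Z_k)$. Set
$$P=E_0+\sum_{k=1}^N(E_{k-1,k}-E_{k-1}).$$
By the Markov property, the $k$-th summand projects onto the martingale differences that are functions of $(Z_{k-1},Z_k)$. The summands are thus mutually orthogonal, and $P$ is an orthogonal projection. It fixes functions of $Z_0$. By the martingale decomposition, it also fixes functions of $Z_N$.

For a diffusion, write $f=f_0+\int\phi_t\cdot dB_t$ with $f_0=\mathbb E[f\mid Z_0]$, and set
$$Pf=f_0+\int\bar\phi_t\cdot dB_t,\qquad\bar\phi_t=\mathbb E[\phi_t\mid Z_t].$$
This is again an orthogonal projection, and it fixes functions of $Z_0$. For almost every $t$ we have $\phi_t=\lim_{s\downarrow0}s^{-1}\mathbb E[f(B_{t+s}-B_t)\mid\mathcal F_t]$ in $L^2$. If $f$ is a function of the last state, this limit is a function of $Z_t$, so $Pf=f$.

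In both cases put $T=QP$ on $L^2(\pi)$. Then $T$ has the stated algebraic properties, and $\mathcal E(f)=\|(I-P)f\|^2$. For a mixture, the IMF step, $T$ and $\mathcal E$ are convex combinations of those of the components.

**Tangents.** Let $\Psi(h)=h\log h-h+1$, and let $\delta\to0$ along a sequence. Say that positive probability densities $h=h^\delta$ have *tangent* $f$ if $(h-1)/\delta\to f$ in probability and $\mathbb E\Psi(h)/\delta^2\to\|f\|^2/2$.

Given the first condition, the second is equivalent to uniform integrability of $\Psi(h)/\delta^2$. Since $(\sqrt h-1)^2\le\Psi(h)$, it follows that $(\sqrt h-1)/\delta\to f/2$ in $L^2$, and hence $(h-1)/\delta\to f$ in $L^1$. By Jensen's inequality, tangents therefore commute with conditional expectations and with convex combinations. The densities $1+\delta f$ have tangent $f$. By induction, it suffices to show that $m$ has tangent $Pf$ whenever $h$ has tangent $f$.

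For a chain,
$$m=\frac{\prod_{k=1}^NE_{k-1,k}h}{\prod_{k=1}^{N-1}E_kh},\qquad \mathbb E\Psi(m)=\sum_{k=1}^N\mathbb E\Psi(E_{k-1,k}h)-\sum_{k=1}^{N-1}\mathbb E\Psi(E_kh).$$
The first formula gives $(m-1)/\delta\to Pf$. The second gives $\mathbb E\Psi(m)/\delta^2\to\langle f,Pf\rangle/2=\|Pf\|^2/2$.

For a diffusion, Doob's inequality shows that the continuous martingales $(h_t-1)/\delta-\mathbb E[f\mid\mathcal F_t]$ tend to zero uniformly in probability. So do their quadratic variations. Hence $\sqrt{h_t}\,u_t/\delta\to\phi_t$ in $dt\otimes\mathbb S$-measure. The entropy identity
$$\mathbb E\Psi(h)=\mathbb E\Psi(h_0)+\tfrac12\mathbb E\int h_t|u_t|^2dt$$
gives convergence of the norms, so this convergence holds in $L^2(dt\otimes\mathbb S)$. Thus $h_tu_t/\delta\to\phi_t$ in $L^1$, and $a_t/\delta\to\bar\phi_t$ in measure.

The bound $\mathbb E[h_t\mid Z_t]\,|a_t|^2\le\mathbb E[h_t|u_t|^2\mid Z_t]$ gives uniform integrability after division by $\delta^2$. Therefore
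$$\delta^{-2}\,\mathbb E\int h_t|a_t|^2dt\to\mathbb E\int|\bar\phi_t|^2dt, \tag{3}$$
and $\sqrt{h_t}\,a_t/\delta\to\bar\phi_t$ in $L^2$. Since $\sup_t|h_t-1|\to0$ in probability, $\int|a_t/\delta-\bar\phi_t|^2dt\to0$ in probability. This yields $(m-1)/\delta\to Pf$. Finally, apply the entropy identity to $m$. Equality of the one-time marginals and (3) give $\mathbb E\Psi(m)/\delta^2\to\|Pf\|^2/2$.

**Density.** Let $\varrho=d\pi/d(\Pi_0\otimes\Pi_1)$, which is positive and continuous. If $\psi_i$ is bounded, compactly supported and centered under $\Pi_i$, then $\psi_0(x_0)\psi_1(x_1)/\varrho$ is a bounded element of $\mathcal H$. Any $f\in\mathcal H$ orthogonal to all of these has the form $f_0(x_0)+f_1(x_1)$ with measurable $f_i$.

Let $f_i^M$ be $f_i$ truncated to $[-M,M]$. Then $f\cdot(f_0^M+f_1^M)$ is nonnegative and has mean zero, so it vanishes. Letting $M\to\infty$ gives $f=0$. ∎

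### B.2 The inequality for all lifts: proof of Proposition 3

By linearity it suffices to treat chains and diffusions. Put $U_t=\mathbb E[X_1\mid Z_t]$, which is a martingale, and $D_t=F-\mathbb E[F\mid Z_t]$. Then
$$FX_1^\top=FU_0^\top+\int\mathbb E[F\mid Z_{t-}]\,dU_t^\top+R,\qquad R:=\int D_{t-}\,dU_t^\top .$$
The projection $P$ fixes the first two terms, and we claim that $PR=0$. For a diffusion, this holds because the integrand of $U$ is a function of $Z_t$. For a chain, the Markov property makes $D_{k-1}(U_k-U_{k-1})^\top$ orthogonal to functions of $(Z_0,\dots,Z_{k-1})$ and to functions of $(Z_{k-1},\dots,Z_N)$. It is therefore orthogonal to every function of a consecutive pair.

It follows that
$$\sum_A\mathcal E(F^\top AX_1)=\mathbb E|R_-|^2,\qquad\sum_S\mathcal E(F^\top SX_1)=\mathbb E|R_\circ|^2 .$$
The martingale isometry reads
$$\mathbb E[R^{ij}R^{kl}]=\mathbb E\int D^i_{t-}D^k_{t-}\,d[U^j,U^l]_t . \tag{4}$$
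The right side is symmetric in $j$ and $l$. Hence $\mathbb E[R^{ij}R^{ji}]=\mathbb E[R^{ii}R^{jj}]$, and summing gives $\mathbb E\operatorname{tr}(R^2)=\mathbb E(\operatorname{tr}R)^2$. Every matrix satisfies $\operatorname{tr}(R^2)=|R_\circ|^2+(\operatorname{tr}R)^2/d-|R_-|^2$. Therefore
$$\mathbb E|R_-|^2=\mathbb E|R_\circ|^2-\Big(1-\frac1d\Big)\mathbb E(\operatorname{tr}R)^2\le\mathbb E|R_\circ|^2. \qquad∎$$

### B.3 Log-concave marginals: proof of Theorem 4

We may assume $\beta\varepsilon\le1$, since otherwise the theorem is trivial. Write the density of $\pi$ as
$$\exp\big((x_0\cdot x_1-\varphi_0(x_0)-\varphi_1(x_1))/\varepsilon-V_0(x_0)-V_1(x_1)\big).$$
By [10, Lemma 1 and Theorem 4], the $\varphi_i$ are smooth, $X_1$ given $X_0$ has mean $\nabla\varphi_0(X_0)$ and covariance $\varepsilon\nabla^2\varphi_0(X_0)$, and
$$\tfrac12\big(\sqrt{4/\kappa+\varepsilon^2\alpha^2}-\varepsilon\alpha\big)I\preceq\nabla^2\varphi_i\preceq\sqrt\kappa\,I .$$
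Since $\varepsilon\alpha\le\kappa^{-1/2}$, this gives $\ell I\preceq\nabla^2\varphi_i\preceq\ell^{-1}I$ with $\ell=\frac{\sqrt5-1}2\kappa^{-1/2}$. Set $F=\nabla\varphi_0(X_0)$, $\Lambda=\nabla^2\varphi_0(X_0)$ and $\Delta=X_1-F$. Let $f_A$ be the projection of $F^\top AX_1$ onto $\mathcal H$. This projection does not change $\mathcal E$.

**Upper bound on the energy.** Given $X_0$, the law of $X_1$ is $(\ell/\varepsilon)$-strongly log-concave. Its Poincaré inequality, applied to the coordinates of $\Delta$ and then to $|\Delta|^2$, gives $\mathbb E|\Delta|^4\le d(d+4)\varepsilon^2/\ell^2$. By Proposition 3,
$$\sum_A\mathcal E(f_A)\le\frac14\sum_S\|\Delta^\top S\Delta\|^2=\frac{d-1}{4d}\,\mathbb E|\Delta|^4\le\frac{(d-1)(d+4)\varepsilon^2}{4\ell^2}.$$

**Lower bound on the norm.** Let $k_A=\nabla V_0(X_0)^\top A\Delta$. Clearly $\mathbb E[k_A\mid X_0]=0$. Antisymmetry gives $k_A\pi=\varepsilon\operatorname{div}_{x_0}(\pi A^\top\nabla V_0)$, so also $\mathbb E[k_A\mid X_1]=0$. Thus $k_A\in\mathcal H$. Integrating by parts under $\Pi_0$,
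$$\langle f_A,k_A\rangle=\varepsilon\,\mathbb E[\nabla V_0^\top A\Lambda A^\top F]=\varepsilon\,\mathbb E\operatorname{tr}(A\Lambda A^\top\Lambda)\ge\varepsilon\ell^2,$$
where the third derivatives of $\varphi_0$ cancel by antisymmetry.

We have $\sum_A|A^\top v|^2=\frac{d-1}2|v|^2$ and $\mathbb E|\nabla V_0|^2=\mathbb E\operatorname{tr}\nabla^2V_0\le d\beta$. Hence $\sum_A\|k_A\|^2\le\binom d2\varepsilon\beta/\ell$. The Cauchy–Schwarz inequality now gives $\sum_A\|f_A\|^2\ge\binom d2\varepsilon\ell^5/\beta$. Since $((\sqrt5+1)/2)^7<29.1$,
$$\frac{\sum_A\mathcal E(f_A)}{\sum_A\|f_A\|^2}\le\frac{d+4}{2d}\,\beta\varepsilon\,\ell^{-7}\le g. \tag{5}$$
This bounds the gap.

**Changing lifts.** Let $L=I-T$, so that $L^2\preceq L$. For any $v,f$,
$$\|Tv-f\|^2\le\|v-f\|^2-\langle Lv,v\rangle+2\langle Lv,f\rangle\le\|v-f\|^2+\mathcal E(f).$$
The $f_A$ do not depend on the lift. Iterating and using (5) gives
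$$\sum_A\|T_n\cdots T_1f_A-f_A\|^2\le ng\sum_A\|f_A\|^2 .$$
So $T_n\cdots T_1$ has norm at least $1-\sqrt{ng}\ge\frac12$ on $\mathcal H$. Proposition 2 completes the proof. ∎

### B.4 Gaussian marginals: upper bounds in Theorem 6

Take $F=X_0$. The functions $f_A=X_0^\top AX_1=\sigma X_0^\top A\xi$ lie in $\mathcal H$ and have norm $\sigma$. Hence
$$\operatorname{gap}(Z)\le\frac{2\sum_A\mathcal E(f_A)}{d(d-1)\sigma^2}. \tag{6}$$
The right side is linear under mixtures, so we consider chains and diffusions only. For these, (4) gives
$$2\sum_A\mathcal E(f_A)=\mathbb E\int\Big(|D_{t-}|^2\,d\operatorname{tr}[U]_t-D_{t-}^\top\,d[U]_t\,D_{t-}\Big). \tag{7}$$

**Part (b).** Put $q_S=X_0^\top SX_0+X_1^\top SX_1$. Wick's formula gives
$$\|X_0^\top SX_1\|^2=1+\rho^2,\qquad\langle X_0^\top SX_1,q_S\rangle=4\rho,\qquad\|q_S\|^2=4(1+\rho^2).$$
Since $T$ fixes $q_S$,
$$\mathcal E(X_0^\top SX_1)\le\min_c\|X_0^\top SX_1-cq_S\|^2=\frac{\sigma^4}{1+\rho^2}.$$
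There are $(d+2)(d-1)/2$ matrices $S$, and $\sigma^2/(1+\rho^2)=\tanh\theta$. Proposition 3 and (6) prove (b).

**Gaussian lifts.** Let $\Sigma_t=\operatorname{Cov}(U_t)$. It increases from $\Sigma_0\succeq\rho^2I$ to $I$. Since $\mathbb E[X_0U_t^\top]=\rho I$, linear prediction of $X_0$ from $U_t$ gives $\operatorname{Cov}(D_t)\preceq I-\rho^2\Sigma_t^{-1}$.

The bilinear form $\mathsf b(C,C')=\operatorname{tr}C\operatorname{tr}C'-\operatorname{tr}(CC')$ is nonnegative on positive semidefinite matrices. For a Gaussian lift, $U$ has deterministic predictable covariation, so (7) equals $\int\mathsf b(\operatorname{Cov}(D_{t-}),d\Sigma_t)$.

Join $\rho^2I$ to $\Sigma_0$ by a segment, and fill in the jumps of $\Sigma$ by segments. The matrix $I-\rho^2\Sigma^{-1}$ is positive semidefinite and increasing along the resulting path. So (7) is at most
$$\int\mathsf b(I-\rho^2\Sigma^{-1},d\Sigma)=d(d-1)\sigma^2-\rho^2\int\big(\operatorname{tr}(\Sigma^{-1})\operatorname{tr}(d\Sigma)-\operatorname{tr}(\Sigma^{-1}d\Sigma)\big).$$
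Because $\operatorname{tr}\Sigma^{-1}\ge d^2/\operatorname{tr}\Sigma$, the first term of the last integral contributes at least $2\theta d^2$. The second is the change in $\log\det\Sigma$, which is $2\theta d$. By (6), the gap is at most $1-2\theta\rho^2/\sigma^2=g_{\rm BM}$.

**Part (d).** Drop the second term of (7). The increments of the compensator of $\operatorname{tr}[U]$ are functions of $Z_{t-}$. Replacing $\mathbb E[X_0\mid Z_{t-}]$ by any other function of $Z_{t-}$ can therefore only increase the first term.

We use the predictor $\rho\, U_t/\max(y_t,\rho^2)$, where $y_t=|U_t|^2/d$. Its squared error is at most $d\,(\psi(y_t)+\zeta)$, where
$$\psi(y)=(1-\rho^2/y)_+,\qquad\zeta=\big||X_0|^2/d-1\big|+2\rho^{-1}\sup_t|X_0\cdot U_t/d-\rho| .$$
Doob's inequality gives $\|\zeta\|\le C/(\rho\sqrt d)$. The Burkholder–Davis–Gundy inequality, applied to each coordinate, bounds the $L^2$ norm of the final value of $\operatorname{tr}[U]$ by $Cd$. Here $C$ denotes absolute constants.

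The process $y-\operatorname{tr}[U]/d$ is a martingale, and $\psi$ is increasing with values in $[0,1]$. Convexity of its primitive gives
$$\frac1d\,\mathbb E\int\psi(y_{t-})\,d\operatorname{tr}[U]_t\le\mathbb E\int_0^{|X_1|^2/d}\psi(y)\,dy\le\sigma^2g_{\rm BM}+\sqrt{2/d}.$$
Substituting in (6),
$$g^\star\le\frac d{d-1}\Big(g_{\rm BM}+\frac C{\rho\sigma^2\sqrt d}\Big).$$
This controls $g^\star/g_{\rm BM}$ uniformly for $\theta$ in compact subsets of $(0,\infty)$. For small $\theta$, use (b) and $\tanh\theta/g_{\rm BM}\to1$. For large $\theta$, use $g^\star\le1$ and $g_{\rm BM}\to1$. Together with $g^\star\ge g_{\rm BM}$, which is proved next, this gives (d). ∎

### B.5 The Brownian lift

After a deterministic rescaling of space and time, the Brownian lift is the stationary process $dZ=-Z\,dt+\sqrt2\,dB$ on $[0,\theta]$. Its projection is well posed. Indeed, by [11, Corollary 3.7], an Itô process with integrable characteristics has the same one-time marginals as some weak solution of the SDE with conditionally averaged characteristics. Here the added drift of that solution has finite energy, so Girsanov's theorem identifies its law as $m\mathbb S$.

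We regard $L^2(\pi)$ as the fixed Gaussian space of $(X_0,\xi)$. Both $T$ and $\mathcal H$ decompose along its Wiener chaoses.

**Lemma 7.** The Brownian lift has the following properties.

1. Its gap is at least $g_{\rm BM}$.
2. Fix $M\ge1$. On the part of $\mathcal H$ in chaoses of order at least $M+2$, we have $\mathcal E(f)\ge(M\theta/3-O_M(\theta^2))\|f\|^2$ as $\theta\to0$.
3. On each chaos, $T$ converges as $\theta\to0$ to the projection onto the functions that are affine in $\xi$.

Together with B.4, property 1 proves Theorem 6(a).

*Proof.* We have $\xi=\int_0^\theta c_t\,dB_t$ with $c_t=\sqrt2\rho e^t/\sigma$. The covariance of $Z^i_t$ with $(X_0^i,\xi^i)$ is $z_t=(e^{-t},y_t)$, where now $y_t=2\rho\sinh(t)/\sigma$. Put $r_t=|z_t|^2$ and $q_t=\int_0^tc_s^2ds$, so that $q_\theta=r_\theta=1$. Put also $\lambda=2\theta\rho^2/\sigma^2=1-g_{\rm BM}$. Direct calculation gives
$$1-r_t=(1-e^{-2t})(1-q_t),\qquad c_t^2e^{-2t}=\frac\lambda\theta,\qquad q_t\dot r_t=c_t^2y_t^2-\frac\lambda\theta(1-r_t). \tag{8}$$

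An element $f$ of the $n$-th chaos is a symmetric tensor in $(\mathbb R^2\otimes\mathbb R^d)^{\otimes n}$. Write it as a family of tensors $f_I\in(\mathbb R^2)^{\otimes n}$, indexed by $I\in\{1,\dots,d\}^n$ and normalized so that $\|f\|^2=\sum_I|f_I|^2$. Then $f\in\mathcal H$ exactly when every $f_I$ is orthogonal to $z_0^{\otimes n}$ and $z_\theta^{\otimes n}$. For $f\ne0$ this requires $n\ge2$.

Let $\tau_{t,j}$ be $z_t^{\otimes n}$ with its $j$-th factor replaced by $(0,1)$. The Clark–Ocone formula gives $\bar\phi_t=c_t\mathbb E[\nabla_\xi f\mid Z_t]$. Hence $\|Pf\|^2=\sum_If_I\cdot\Theta f_I$, where
$$\Theta=z_0^{\otimes n}(z_0^{\otimes n})^\top+\int_0^\theta c_t^2\sum_{j=1}^n\tau_{t,j}\tau_{t,j}^\top\,dt .$$
The operator $\Theta$ commutes with permutations of the factors, so $T$ acts by $f_I\mapsto\Theta f_I$. As $\theta\to0$, we have $z_t\to(1,0)$ uniformly, while $\int c_t^2dt=1$. This proves property 3.

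The Gram matrix of $(\tau_{t,j})_j$ has diagonal entries $r_t^{n-1}$ and off-diagonal entries $r_t^{n-2}y_t^2$. Its constant eigenvector corresponds to a symmetric tensor. Its remaining eigenvalues equal $r_t^{n-2}e^{-2t}$ and correspond to tensors orthogonal to the symmetric ones. On the orthogonal complement of the symmetric tensors, (8) therefore gives
$$\|\Theta\|\le\frac\lambda\theta\int_0^\theta r_t^{n-2}dt. \tag{9}$$
On the symmetric tensors, the trace of $\Theta$ is
$$1+\int_0^\theta c_t^2\big(r_t^{n-1}+(n-1)r_t^{n-2}y_t^2\big)dt=2+\frac\lambda\theta\int_0^\theta(n-1)r_t^{n-2}(1-r_t)\,dt. \tag{10}$$
The equality follows from (8) by integrating the derivative of $q_tr_t^{n-1}$.

Since $T$ fixes functions of either endpoint, $\Theta$ fixes $z_0^{\otimes n}$ and $z_\theta^{\otimes n}$. These account for the $2$ in (10). The last term of (10) thus bounds $\Theta$ on the symmetric tensors orthogonal to both.

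The integrands in (9) and in the last term of (10) are at most $1$. So $T\preceq\lambda I$ on $\mathcal H$, which is property 1. For $n\ge3$, the last term of (10) is at most $1/2$. By (8), $1-r_{s\theta}=2\theta s(1-s)+O(\theta^2)$ uniformly in $s\in[0,1]$. For all $n\ge M+2$, the bound (9) is therefore at most $\theta^{-1}\int_0^\theta r_t^Mdt=1-M\theta/3+O_M(\theta^2)$. This proves property 2. ∎

### B.6 The cube lift: proof of Theorem 6(c)

Let $\mathbb L$ be the reference measure of Definition 5 with $X_0$ distributed according to Lebesgue measure, so that $\mathbb S=w\mathbb L$. Let $p$ be the standard Gaussian density, $v_k=s_ke_k$, and $c_d=(d+2)/(2d)$. For a smooth, compactly supported field $J$ of antisymmetric matrices, put $(\operatorname{div}J)^l=\sum_i\partial_iJ^{il}$ and
$$\Gamma=\frac1w\sum_{j<k}v_j^\top J(W_j)\,v_k .$$

**Lemma 8.** For small $\varepsilon$ we have $\Gamma\in L^2(\mathbb S)$ and $P\Gamma=0$. As $\varepsilon\to0$, for every polynomial vector field $b$,
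$$\varepsilon^{-2}\|\Gamma\|^2\to c_d\int\frac{|J|^2}p\,dx,\qquad\|Q\Gamma\|=O(\varepsilon^{3/2}),\qquad\varepsilon^{-3/2}\langle b(X_0)\cdot\xi,\Gamma\rangle\to c_d\int b\cdot\operatorname{div}J\,dx.$$

*Proof.* If some $W_j$ lies in the support of $J$, then $|X_0|,|X_1|\le C+\sqrt\varepsilon\chi$. By (2), $1/w\le Ce^{C\varepsilon\chi^2}$ on this event. This gives square integrability, and it justifies dominated convergence below.

*Orthogonality.* Integrate the $(j,k)$ term of $w\Gamma$ under $\mathbb L$ against a bounded function of $(Z_{l-1},Z_l)$. If $l\le j$, flip $s_k$ while keeping $W_0$ fixed. If $l>j$, flip $s_j$ while keeping $W_d$ fixed. Each map preserves $\mathbb L$, $W_j$ and $(Z_{l-1},Z_l)$, and it reverses the sign of the term. So the integral vanishes, and $P\Gamma=0$.

*Norm.* The $v_k$ are orthogonal with squared length $\varepsilon\chi^2/d$, and they are exchangeable. Since $\mathbb E\chi^4=d(d+2)$, for any matrix $C$ and any antisymmetric $J$ the reference expectation satisfies
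$$\sum_{j<k}\mathbb E_{\rm ref}\big[(v_j^\top Cv_k)(v_j^\top Jv_k)\big]=c_d\,\varepsilon^2\,C\cdot J. \tag{11}$$
As $\varepsilon\to0$, we have $W_j\to X_0$ and $w\to p(X_0)$. In the limit of $\varepsilon^{-2}\|\Gamma\|^2$, products of distinct terms vanish by sign symmetry. Then (11) with $C=J$ gives the first limit.

*Conditional mean.* Replace each $J(W_j)$ by $J(X_0)$. This changes $w\Gamma$ by at most $C\varepsilon^{3/2}\chi^3$, and only on the event described at the start of the proof. Given $(X_0,X_1)$ the $v_k$ remain exchangeable, so $v_j^\top J(X_0)v_k$ has conditional mean zero. Hence $\|Q\Gamma\|=O(\varepsilon^{3/2})$.

*Pairing.* Since $\Gamma$ is orthogonal to functions of $X_0$, we may replace $\xi$ by $\sigma^{-1}\sum_iv_i$. In the $(j,k)$ term, use $x=W_j$ as the Lebesgue variable, so that $X_0=x-\sum_{i\le j}v_i$. Averaging over $s_k$ leaves only $b(X_0)\cdot v_k$.

Now expand $b$ around $x$ and average over $s_j$. With $(\nabla b)^{il}=\partial_ib^l$, what remains is
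$$-\sigma^{-1}\int\mathbb E_{\rm ref}\big[(v_j^\top\nabla b(x)\,v_k)(v_j^\top J(x)\,v_k)\big]dx+O(\varepsilon^2).$$
Sum over $j<k$ using (11), recall that $\sigma^2=\rho\varepsilon$, and integrate by parts. ∎

We now prove (c). The mixture has $\mathcal E=\eta\,\mathcal E_{\rm BM}+(1-\eta)\,\mathcal E_{\rm cube}$. Choose $\theta\to0$ and unit vectors $f_\theta\in\mathcal H$ along which $\mathcal E(f_\theta)/\theta$ tends to $\liminf\operatorname{gap}/\theta$. This limit is finite by (b), so $\mathcal E_{\rm BM}(f_\theta)\le C\theta$.

**Step 1: the limiting perturbation.** By Lemma 7(2), the squared norm of $f_\theta$ in chaoses of order at least $M+2$ has limit superior at most $3C/M$. Each chaos is finite-dimensional, so a subsequence converges in $L^2$ to a unit vector $f$.

By Lemma 7(3), $f$ is affine in $\xi$. Since $\mathbb E[f\mid X_0]=0$, we get $f=b(X_0)\cdot\xi$ with $\mathbb E|b(X_0)|^2=1$. For every polynomial $\psi$,
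$$0=\big\langle f_\theta,\ \sigma^{-1}(\psi(X_1)-\psi(X_0))\big\rangle\to\mathbb E[b\cdot\nabla\psi].$$
So $b$ is orthogonal to all polynomial gradients.

The same holds for its truncation $b_M$ to Hermite degree at most $M$, because the gradient lowers the Hermite degree by exactly one. Hence $x\cdot b_M-\operatorname{div}b_M=0$. Gaussian integration by parts gives
$$0=\mathbb E(X_0\cdot b_M-\operatorname{div}b_M)^2=\mathbb E|b_M|^2+\mathbb E\operatorname{tr}\big((\nabla b_M)^2\big).$$
Since $\operatorname{tr}(C^2)\ge-|C_-|^2$ for every matrix $C$,
$$\mathbb E|(\nabla b_M)_-|^2\ge\mathbb E|b_M|^2. \tag{12}$$

**Step 2: its energy under the cube lift.** By Lemma 8, $\varepsilon^{-3/2}Q\Gamma$ is bounded in $L^2$. Using $f_\theta\to f$ and approximating $b$ by polynomials, we obtain
$$\varepsilon^{-3/2}\langle f_\theta,\Gamma\rangle\to c_d\int b\cdot\operatorname{div}J\,dx .$$
Since $P\Gamma=0$, we have $\mathcal E_{\rm cube}(f_\theta)\ge\langle f_\theta,\Gamma\rangle^2/\|\Gamma\|^2$. Therefore, for every $J\ne0$,
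$$\liminf\frac{\mathcal E_{\rm cube}(f_\theta)}\varepsilon\ge c_d\,\frac{\big(\int b\cdot\operatorname{div}J\,dx\big)^2}{\int|J|^2p^{-1}dx}.$$
By smooth truncation we may take $J=p\,(\nabla b_M)_-$, which is nonzero for large $M$ by (12). Then $p^{-1}\operatorname{div}J$ is a polynomial of degree at most $M$, so $b$ can be replaced by $b_M$ in the numerator. After integration by parts, the right side equals $c_d\,\mathbb E|(\nabla b_M)_-|^2$.

Let $M\to\infty$ and use (12). The limit inferior is at least $c_d$. Since $\varepsilon\sim2\theta$ and $g_{\rm BM}\sim\theta$,
$$\liminf_{\varepsilon\to0}\frac{\operatorname{gap}}{g_{\rm BM}}\ge2c_d(1-\eta)=(1-\eta)\Big(1+\frac2d\Big).$$
As $\eta$ is arbitrary, this and (b) give $g^\star/g_{\rm BM}\to1+2/d$. ∎

## C Related work

**Memory in diffusion models.** Nobis et al. [1] formulate IMF with MA-fBM on an augmented state whose bridges pin only the data coordinates. Definition 1 abstracts that construction. Han [14] and Knochenhauer [6] show that Gaussian memory in linear denoising models acts through an effective noise schedule. These are the closest earlier limitations on memory that we know. They use Gaussian sufficient statistics and do not concern IMF rates. Proposition 3 needs no Gaussian structure, and Theorem 6(c) shows that the optimality of BM fails for non-Gaussian lifts.

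**Convergence of IMF.** Convergence for Brownian references is proved in [2, 3], with discrete and damped versions in [4, 5]. Gentiloni Silveri, Conforti and Durmus [7] obtain exponential rates for strongly or weakly log-concave marginals when the time horizon is large. Sokolov and Korotin [8] treat finite state spaces. Kholkin et al. [9] treat Gaussian marginals in dimension one, and in higher dimension at large noise. All of these bound the error from above for a given reference. Theorem 4 bounds it from below for all lifts at once.

**Borrowed techniques.** Describing the rate of alternating projections by an angle between subspaces is classical, and Eckstein and Lakhal [12] use it for iterative proportional fitting. The tangents of B.1 are a variant of Le Cam's differentiability in quadratic mean. Liu [13] identifies non-gradient velocity components as the obstacle to optimal transport for rectified flow, the noiseless analogue of IMF. This motivated our rotational test functions. The Hessian bounds in B.3 are due to Chewi and Pooladian [10].
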